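# Root-$n$ Generalization Certificates for Adversarially Robust Bayesian Linear Regression in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sabanayagam et al. [2025] introduced an adversarially robust posterior for linear regression and bounded its adversarial risk. Their certificate contains an additive term that does not decrease with the sample size. We replace it by a two-sided leave-one-out certificate that allows any prior variance and any training and test radii. Under an eighth-moment condition, its error is $O(n^{-1/2})$ with explicit constants. The dimension $d$ enters only through the total prior variance, so for the prior $\mathcal N(0,I_d/d)$ the rate is uniform in $d$, whether $d$ is smaller or larger than $n$. For a positive training radius, no linear model is assumed. We show that the rate is optimal in every dimension. We also show that, in the linear model, a bound on $p$-th moments permits a uniformly vanishing error exactly when $p>2$. The main tool is a deterministic inequality for the influence of single observations on the robust posterior.

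## 1 Introduction

A certificate for a robust predictor is most useful when it is close to the risk that it bounds. Only then can it show that the predictor has learned something, or that one training radius is better than another.

Sabanayagam et al. [2025] defined the *robust posterior*, the Gibbs posterior of the worst-case negative log-likelihood, and gave PAC-Bayesian certificates for it in linear regression. Their main certificate is at least twice the risk of the predictor that always outputs zero, however large the sample is. For the standard loss, a similar defect can be removed by tuning the temperature in the bound [Shalaeva et al., 2020]. What remains is a complexity term that grows with the dimension. This leaves the following question.

*How accurately can the adversarial risk of the robust posterior be certified from its training data, and must the accuracy deteriorate with the dimension?*

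We answer it for the same posterior, trained on the whole sample. Our **contributions** are the following; Table 1 lists the rates.

(i) In Section 3 we bound the total influence of the observations on the robust posterior. The bound holds for every dataset, although the loss is not differentiable and may have no curvature.

(ii) In Section 4 we deduce that the leave-one-out loss is within $O(n^{-1/2})$ of the adversarial risk (Theorem 4.2). One theorem covers the Bayes and robust posteriors under both standard and adversarial testing. We add versions for heavier tails and for high confidence levels.

(iii) We prove that no certificate improves on $n^{-1/2}$, and that a second-moment bound alone permits no uniformly vanishing error (Theorem 4.5).

| Result | Assumptions | Order of the slack |
|---|---|---|
| Sabanayagam et al., Theorem 4.6 | $(M_2)$, $(L)$, small prior variance | at least $1$ |
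| Theorem 4.2 | $(M_8)$, and $\delta>0$ or $(L)$ | $n^{-1/2}\beta^{-1/2}$ |
| Theorem 4.3 | $(M_p)$ with $2<p\le 8$, $(L)$ | $n^{-(p-2)/(p+4)}\beta^{-1}$ |
| Theorem 4.4 | $(M_8)$, $(L)$ | $n^{-1/6}\log^{1/3}(e/\beta)$ |
| Theorem 4.5 (any certificate) | $(M_p)$, $(L)$, $\delta>0$ | at least $n^{-\min(1/2,\,1-2/p)}$ |

*Table 1: Certificates at confidence $1-\beta$. The assumptions are stated in Section 2.1. The orders are uniform in $d$ when the total prior variance and the other parameters are held fixed.*

Section 5 discusses related work and limitations, and Section 6 concludes. All proofs are in the appendices.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{L^p}$ for the norm of a random variable, $W_2$ for the quadratic Wasserstein distance, and $[n]=\{1,\dots,n\}$. The letter $C$ denotes an absolute constant that may change from line to line.

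### 2.1 Adversarial robustness

The sample $\mathcal D$ consists of independent pairs $z_i=(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i\in[n]$, with common law $\mathcal P$. Its feature matrix is $X$ and its label vector is $Y$. We set the likelihood variance $\sigma^2$ to one, which amounts to dividing the data and the radii by $\sigma$. Up to an additive constant, the Gaussian negative log-likelihood under a feature perturbation of norm at most $\delta$ is [Sabanayagam et al., 2025, Lemma 3.1]
$$
\ell_\delta(\theta,z)=\tfrac12 f_\delta(\theta,z)^2,\qquad f_\delta(\theta,z)=|y-x^\top\theta|+\delta\|\theta\|.
$$
The risk of a distribution $\rho$ at test radius $\hat\delta$ is $R_{\hat\delta}(\rho)=\mathbb E_{\theta\sim\rho}\mathbb E_{z\sim\mathcal P}\,\ell_{\hat\delta}(\theta,z)$. We use two assumptions.

- $(M_p)$: $\|y\|_{L^p}\le\sigma_y$ and $\|x^\top u\|_{L^p}\le\sigma_x\|u\|$ for all $u\in\mathbb R^d$.
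- $(L)$: $y=x^\top\theta^*+\epsilon$, where $\epsilon\sim\mathcal N(0,1)$ is independent of $x$.

For standard Gaussian features and $p\le8$, one can take $\sigma_x=2$ in every dimension.

### 2.2 Probabilistic inference

Let $\pi=\mathcal N(0,\sigma_p^2I_d)$. For $T\subseteq[n]$ put
$$
q^T(\theta)\propto\exp\Big(-\sum_{i\in T}\ell_\delta(\theta,z_i)\Big)\pi(\theta).
$$
The robust posterior is $q_\delta=q^{[n]}$, and $\delta=0$ gives the Bayes posterior. We write $q^{-i}=q^{[n]\setminus\{i\}}$.

**The existing certificate.** Sabanayagam et al. assume $(L)$ and a second-moment condition that implies $(M_2)$. For $c=2\sigma_p^2(\sigma_x^2+\delta^2)<1$, their Theorem 4.6 states that, with probability at least $1-\beta$,
$$
R_\delta(q_\delta)\le A(\mathcal D)+\frac{\log(1/\beta)}n+1+\frac{cd+\sigma_x^2\|\theta^*\|^2}{1-c},\tag{1}
$$
where $A(\mathcal D)\ge0$ is explicit. The predictor $\theta=0$ has risk at most $\frac12(1+\sigma_x^2\|\theta^*\|^2)$, which is at most half of the right-hand side. For $\hat\delta>\delta$, their Theorem 4.7 has a further term that diverges as $2n(\hat\delta^2-\delta^2)\sigma_p^2$ approaches one. Our proofs do not use these bounds.

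### 2.3 Log-concave measures

Each $q^T$ is log-concave. We use four known facts about a probability measure $\mu\propto e^{-V}$ with $V$ convex.

**(F1)** If $f$ is convex, then $u\mapsto\mu(f\le u)$ is log-concave [Prékopa, 1973].

**(F2)** If $f$ is a norm of an affine function of $\theta$, then $\mu(f>tu)\le\mu(f>u)^{(t+1)/2}$ for $u>0$ and $t\ge1$ [Lovász and Simonovits, 1993; Fradelizi, 2009, Corollary 4].

**(F3)** If $V$ is smooth with $\nabla^2V\succ0$, then $\operatorname{Var}_\mu g\le\mathbb E_\mu[\nabla g^\top(\nabla^2V)^{-1}\nabla g]$ for smooth square-integrable $g$ [Brascamp and Lieb, 1976].

**(F4)** If $V-\|\theta\|^2/(2\sigma_p^2)$ is convex, then $W_2(\nu,\mu)^2\le2\sigma_p^2\,\mathrm{KL}(\nu\|\mu)$ for all $\nu$ [Otto and Villani, 2000; Bobkov and Ledoux, 2000].

Fact (F2) applies to $f_\delta(\cdot,z)$, which is a norm of $(y-x^\top\theta,\delta\theta)$.

## 3 Stability of adversarially robust posteriors

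The results of this section are deterministic and assume nothing about the data.

The usual stability argument needs the curvature of the training loss to grow with $n$. This can fail here. If $d=1$, $x_i=\delta$ and $y_i>0$ for all $i$, then the training loss is constant on $[0,\min_i y_i/\delta]$. We use instead that each loss is the square of a nonnegative convex function.

**Lemma 3.1 (Total variance of the adversarial residuals).** For $i\in T$, let $v_{T,i}=\operatorname{Var}_{\theta\sim q^T}f_\delta(\theta,z_i)$. Then $\sum_{i\in T}v_{T,i}\le d$.

A posterior variance describes the effect of changing the weight of an observation infinitesimally. The next lemma shows that it also controls the effect of removing the observation altogether.

**Lemma 3.2 (Influence of one observation).** Let $\mu$ be any log-concave probability measure on $\mathbb R^d$, let $f=f_\delta(\cdot,z)$, and let $\nu\propto e^{-f^2/2}\mu$. Then
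$$
\mathrm{KL}(\nu\|\mu)\le50\,(1+\mathbb E_\mu f^2)^2\operatorname{Var}_\nu f .
$$

The variance is taken *after* the update, so it can be summed by Lemma 3.1. The factor in front is polynomial in the loss, which is why finitely many moments will suffice. Both lemmas are proved in Appendix A. Together with (F4) they give the following.

**Corollary 3.3 (Stability).** For $i\in T$, let $L_{T,i}^2=1+\mathbb E_{q^{T\setminus\{i\}}}f_\delta(\theta,z_i)^2$. Then
$$
\sum_{i\in T}\frac{\mathrm{KL}(q^T\|q^{T\setminus\{i\}})}{L_{T,i}^4}\le50d,
\qquad
W_2\big(q^T,q^{T\setminus\{i\}}\big)\le10\,\sigma_pL_{T,i}^2\sqrt{v_{T,i}} .
$$

## 4 Standard and Adversarial Generalization Certificates

**Data and constants in the bounds.** The data enter our main certificate through the leave-one-out loss
$$
\widehat R_{\hat\delta}=\frac1n\sum_{i=1}^n\mathbb E_{q^{-i}}\ell_{\hat\delta}(\theta,z_i)
=\frac1n\sum_{i=1}^n\frac{\mathbb E_{q_\delta}\big[\ell_{\hat\delta}(\theta,z_i)\,e^{\ell_\delta(\theta,z_i)}\big]}{\mathbb E_{q_\delta}\big[e^{\ell_\delta(\theta,z_i)}\big]} .
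$$
The constants are
$$
a=\sigma_x+\max(\delta,\hat\delta),\qquad\kappa=a^2d\sigma_p^2,\qquad\lambda_k=k\delta^2+\sigma_p^{-2}.
$$
Under $(L)$ we also use $S=1+a^2(\|\theta^*\|^2+d\sigma_p^2)$, the counterpart of the constant term in (1). In statements involving $S$ we take $\sigma_y=2+\sigma_x\|\theta^*\|$, which is valid for $p\le8$.

### 4.1 Size of the posterior

The loss is unbounded, so we first control the posterior's second moment. For nonempty $T$, let $B_T^2$ be the largest value of $\mathbb E_{q^{T'}}\|\theta\|^2$, where $T'$ is $T$ or $T$ with one index removed. The following lemma is proved in Appendix B.

**Lemma 4.1 (Posterior radius).** Let $|T|=k\geq 1$.

(a) For every dataset, $\mathbb E_{q^T}\|\theta\|^2\le(\|Y\|^2+2d)/\lambda_k$ and $B_T^2\le(\|Y\|^2+2d)/\lambda_{k-1}$.

(b) Assume $(L)$. Let $\alpha\ge2$, and let $c_\alpha$ be the $L^\alpha$ norm of a $\chi^2_1$ variable. Then
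$$\|B_T^2\|_{L^\alpha}\le3\|\theta^*\|^2+(2+4c_\alpha)\,d/\lambda_{k-1}.$$

### 4.2 Generalization certificates for the robust posterior

**Theorem 4.2 (Root-$n$ certificate).** Let $n\ge2$, $d\ge1$, $\sigma_p>0$ and $\delta,\hat\delta\ge0$, and assume $(M_8)$. Put
$$
B^2=\frac{n\sigma_y^2+2d}{\lambda_{n-2}}.
$$
If $(L)$ holds, one may instead put $B^2=3\|\theta^*\|^2+12d/\lambda_{n-2}$. With $K=1+\sigma_y+aB$,
$$
\big\|R_{\hat\delta}(q_\delta)-\widehat R_{\hat\delta}\big\|_{L^2}\le\varepsilon_n:=\frac{K^2/2+30K^3\sqrt\kappa}{\sqrt n}.
$$
In particular, with probability at least $1-\beta$,
$$
\big|R_{\hat\delta}(q_\delta)-\widehat R_{\hat\delta}\big|\le\varepsilon_n/\sqrt\beta .
$$

Under $(L)$, the second choice of $B$ gives $\varepsilon_n\le CS^2/\sqrt n$ for all radii, including zero. For $\delta>0$ and $n\ge4$, the first choice gives $B^2\le2\sigma_y^2/\delta^2+2d\sigma_p^2$, and the certificate needs neither a model nor $\theta^*$.

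In both cases the dimension enters only through $d\sigma_p^2$. For $\sigma_p^2=1/d$, the choice in the main real-data experiment of Sabanayagam et al., the rate is $n^{-1/2}$ uniformly in $d$. If instead $\sigma_p$ and $\delta>0$ are fixed and $d\le n$, the rate is $\sqrt{d/n}$.

Fewer moments still give a vanishing error.

**Theorem 4.3 (Heavier tails).** Let $n\ge 2$, and assume $(L)$ and $(M_p)$ with $2<p\le8$. Then
$$
\mathbb E\big|R_{\hat\delta}(q_\delta)-\widehat R_{\hat\delta}\big|\le CS^2\,n^{-(p-2)/(p+4)} .
$$

Markov's inequality turns this into a certificate. Both theorems are proved in Appendix C.

Their dependence on $1/\beta$ is polynomial. The next certificate makes it logarithmic, at the price of a slower rate. Put
$$
N(\rho)=1+\sigma_y+a\big(\mathbb E_\rho\|\theta\|^2\big)^{1/2}.
$$

**Theorem 4.4 (High confidence).** Fix an integer $1\le m\le n/2$. Let $\rho=q^{[n-m]}$ and $D=\sum_{k=n-m+1}^n\mathrm{KL}(q^{[k]}\|q^{[k-1]})^{1/2}$. Under $(M_4)$, with probability at least $1-\beta$,
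$$
R_{\hat\delta}(q_\delta)\le U:=\frac1m\sum_{i>n-m}\mathbb E_\rho\ell_{\hat\delta}(\theta,z_i)+N(\rho)^2\sqrt{\frac{\log(1/\beta)}{2m}}+a\sigma_p\big(N(\rho)+N(q_\delta)\big)D .
$$
Under $(M_8)$ and $(L)$,
$$
\mathbb E\big|U-R_{\hat\delta}(q_\delta)\big|\le CS^2\Big(\sqrt{\log(e/\beta)/m}+m/\sqrt n\Big).
$$

Taking $m$ of order $(n\log(e/\beta))^{1/3}$, when this is at most $n/2$, gives the rate in Table 1. The proof is in Appendix D.

### 4.3 Limits of certification

**Theorem 4.5 (Lower bound).** Fix $n,d\ge1$, $\sigma_p>0$, $\delta>0$, $\hat\delta\ge0$ and $p\in[2,8]$. There are two laws $\mathcal P_0,\mathcal P_1$ with centered features that satisfy $(L)$ and $(M_p)$ with the same parameters, where
$$
\|\theta^*\|^2=60(\delta^{-2}+d\sigma_p^2),\qquad\sigma_x=2/\|\theta^*\|\le\delta,
$$
and that have the following property. If a statistic $U(\mathcal D)$ satisfies $R_{\hat\delta}(q_\delta)\le U$ with probability at least $0.9$ under $\mathcal P_1$, then under $\mathcal P_0$, with probability at least $1/2$,
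$$
U\ge R_{\hat\delta}(q_\delta)+\tfrac1{80}\,n^{-\min(1/2,\;1-2/p)} .
$$

In this example $S$ is bounded in terms of $\delta$, $\hat\delta$ and $d\sigma_p^2$ alone. The rate of Theorem 4.2 is therefore optimal in every dimension, even among certificates that know $\theta^*$.

At $p=2$ the lower bound is constant, so an assumption beyond a second-moment bound is needed to remove the constant term in (1). By Theorem 4.3, any $p>2$ is enough. The proof is in Appendix E.

## 5 Discussion and Related Work

**PAC-Bayesian certificates.** Bound (1) builds on Germain et al. [2016]. Shalaeva et al. [2020] obtained a convergent bound for the standard squared loss, and Guo et al. [2025] treat multivariate outputs. Wang and Yang [2026] analyze general Gibbs posteriors through a marginal-likelihood term. Such bounds pay for the divergence between posterior and prior. For the Bayes posterior with standard Gaussian features, $\sigma_p^2=1/d$ and $n\ge d$, that divergence is at least of order $d$. The resulting term does not vanish when $d$ is proportional to $n$.

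**Leave-one-out in high dimensions.** The closest results are those of Rahnama Rad et al. [2020] and Zou et al. [2024]. They prove mean squared error $O(1/n)$ for penalized point estimators when $n/d$ is fixed. Their losses are differentiable functions of $x^\top\theta$, which excludes $\ell_\delta$ for $\delta>0$. Their constants also depend on $n/d$. With only the curvature of the penalty, Theorem 1 of Rahnama Rad et al. gives an error of order $n^{-1/2}+d^{-1/2}$. Section 3 is what removes the second term in our setting. For more recent work on cross-validation in high dimensions, see the preprints arXiv:2612.22189 and arXiv:2612.41595.

**Bayesian cross-validation.** Leave-one-out assessment of posteriors is classical [Watanabe, 2010; Vehtari et al., 2017], as is posterior variance as a measure of local influence [Millar and Stewart, 2007]. Sáenz and Sur [2026] use leave-one-out arguments to describe posterior marginals in high-dimensional generalized linear models. We do not know of an earlier version of Lemma 3.2.

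**Adversarial linear regression.** Javanmard et al. [2020] compute the asymptotic risk of the adversarially trained point estimator for Gaussian features. Ribeiro et al. [2023] study its regularization properties. Our results concern finite-sample certificates for the posterior.

**Borrowed techniques.** Expanding the leave-one-out error over pairs of observations goes back to Rogers and Wagner [1978]; see also Bousquet and Elisseeff [2002] and Lei [2025]. Lemma 3.1 is a posterior analogue of the trace argument for exp-concave losses [Koren and Levy, 2015]. Wasserstein stability of Gibbs measures appears in Raginsky et al. [2017]. Inequality (7) below is of a type known in operator theory [Johnson et al., 1979], and we prove it directly. The sample split in Theorem 4.4 resembles the use of data-dependent priors [Ambroladze et al., 2006].

**Limitations.** Our numerical constants are large, so the certificates need not be smaller than (1) for small samples, and we report no experiments. Evaluating $\widehat R_{\hat\delta}$ requires posterior integration, whose Monte Carlo error is not included. The importance-sampling formula can be unstable [Silva and Zanella, 2022], in which case one can sample the strongly log-concave $q^{-i}$ directly.

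## 6 Conclusion

With bounded total prior variance and eight moments, the adversarial risk of the robust posterior can be certified to within $O(n^{-1/2})$ in every dimension, and no faster rate is possible. We leave open the optimal exponent for $2<p<8$, and whether the rate $n^{-1/2}$ can be combined with logarithmic dependence on $1/\beta$.

# Supplementary Material

## A Proofs of the stability lemmas

### A.1 Proof of Lemma 3.1

Replace $f_\delta(\cdot,z_i)$ by the smooth, convex, nonnegative function
$$
f_i(\theta)=\sqrt{(y_i-x_i^\top\theta)^2+\varepsilon}+\delta\sqrt{\|\theta\|^2+\varepsilon}.
$$
Let $V=\frac12\sum_{i\in T}f_i^2+\|\theta\|^2/(2\sigma_p^2)$ and $J=\sum_{i\in T}\nabla f_i\nabla f_i^\top$. Then
$$
\nabla^2V=J+\sum_{i\in T}f_i\nabla^2f_i+\sigma_p^{-2}I_d\succ J.
$$
By (F3), under the measure proportional to $e^{-V}$,
$$
\sum_{i\in T}\operatorname{Var}f_i\le\mathbb E\operatorname{tr}\big((\nabla^2V)^{-1}J\big)\le d .
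$$
Let $\varepsilon\to0$. The variances converge by dominated convergence, because the prior is Gaussian. ∎

### A.2 Proof of Lemma 3.2

Put $L=(1+\mathbb E_\mu f^2)^{1/2}$, $m=\mathbb E_\nu f$, $v=\operatorname{Var}_\nu f$, $w=1/L$ and $b=m+w$. The density $d\nu/d\mu$ is a decreasing function of $f$, so $m^2\le\mathbb E_\nu f^2\le\mathbb E_\mu f^2=L^2-1$. Hence
$$
mw\le\sqrt{1-w^2}\le1-w^2/2,\qquad b^2-m^2\le2,\qquad b^2\le2L^2.\tag{2}
$$
Let $Z=\mathbb E_\mu e^{-f^2/2}$. By Jensen's inequality,
$$
\mathrm{KL}(\nu\|\mu)=-\log Z-\tfrac12\mathbb E_\nu f^2\le L^2/2 .
$$
This proves the lemma if $v\ge w^2/100$. Assume from now on that $v<w^2/100$. Define
$$
\psi(t)=e^{(t^2-m^2)/2},\qquad F(u)=\mu(f\le u),\qquad H(u)=\mathbb E_\nu\big[\psi(f)\mathbf 1_{f\le u}\big]=\frac{e^{-m^2/2}F(u)}Z .
$$

*Step 1: bounds on $H$.* By (2), on $[0,b]$ we have $\psi\le e$ and $\psi''=(1+t^2)\psi\le3eL^2$. Therefore
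$$
\psi(t)\mathbf 1_{t\le b}\le1+m(t-m)+5L^2(t-m)^2\qquad(t\ge0).
$$
For $t\le b$ this is Taylor's theorem at $m$, and for $t>b$ the right-hand side is positive. For $0<\omega\le w$ we also have
$$
\psi(t)\mathbf 1_{t\le m+\omega}\ge1+m(t-m)-2(t-m)^2/\omega^2 .
$$
For $t\le m+\omega$ this follows from convexity of $\psi$. For larger $t$ the right-hand side is nonpositive, since $m\omega\le1$. Taking expectations under $\nu$ gives
$$
H(b)\le1+5L^2v,\qquad H(m+\omega)\ge1-2v/\omega^2.\tag{3}
$$

*Step 2: the slope of $\log F$.* By (3), $F(m+w/5)>0$. By (F1), $\phi=-\log F$ is convex, nonincreasing and finite on $[m+w/5,\infty)$, so it is locally Lipschitz in the interior. Let $\eta=-\phi'_+(b)\ge0$, where $\phi'_+$ is the right derivative. Convexity gives $H'=-\phi'H\ge\eta H$ almost everywhere on $(m+w/5,b)$. The law of $f$ under $\nu$ is $dH/\psi$. By (3),
$$
v\ge\frac\eta e\int_{w/5}^w\omega^2H(m+\omega)\,d\omega
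\ge\frac\eta e\int_{w/5}^w(\omega^2-2v)\,d\omega
\ge\frac{\eta w^3}e\Big(\frac{124}{375}-\frac2{125}\Big)\ge\frac{\eta w^3}9 .
$$
Thus $\eta\le9L^3v$.

*Step 3: from the slope to the value.* Let $u=\sqrt2L\ge b$ and $\varepsilon=1-F(u)$. Markov's inequality gives $\varepsilon\le1/2$. We claim that $\phi(u)\le2u\eta$, which is clear if $\varepsilon=0$.

Otherwise, (F2) gives $1-F(tu)\le\varepsilon^{(t+1)/2}$ for $t\ge1$, with equality at $t=1$. Comparing right derivatives at $t=1$,
$$
2uF'_+(u)\ge\varepsilon\log\frac1\varepsilon\ge(1-\varepsilon)\log\frac1{1-\varepsilon}=F(u)\phi(u).
$$
The middle inequality holds because the difference of its two sides is concave on $[0,1/2]$ and vanishes at both ends. Hence $\phi(u)\le-2u\phi'_+(u)\le2u\eta$, as claimed. By convexity,
$$
\phi(b)\le\phi(u)+\eta(u-b)\le3u\eta\le27\sqrt2\,L^4v\le39L^4v .
$$

Finally, since $\mathbb E_\nu f^2\ge m^2$,
$$
\mathrm{KL}(\nu\|\mu)\le-\log Z-m^2/2=\log H(b)+\phi(b)\le5L^2v+39L^4v\le50L^4v.\qquad∎
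$$

## B Proof of Lemma 4.1

Restrict $X$, $Y$ and the noise vector $\epsilon$ to the rows in $T$, and put $w=Y-X\theta$. Then $q^T\propto e^{-V}$, where
$$
2V(\theta)=\|w\|^2+2\delta\|\theta\|\,\|w\|_1+\lambda_k\|\theta\|^2 .
$$
If $\theta_0$ minimizes $V$, convexity and integration by parts give the standard bound
$$
\mathbb E_{q^T}V-\min V\le\mathbb E_{q^T}\langle\nabla V(\theta),\theta-\theta_0\rangle=d.\tag{4}
$$

(a) We have $\lambda_k\|\theta\|^2\le2V(\theta)$ and $2\min V\le2V(0)=\|Y\|^2$. Now apply (4) to $T$ and to each set $T\setminus\{j\}$.

(b) Let $P$ be the orthogonal projection onto the column space of $X$. Write $t=\|\theta\|$ and $t_*=\|\theta^*\|$. Since $w=\epsilon-P\epsilon+Pw$,
$$
\|w\|^2=\|\epsilon\|^2-\|P\epsilon\|^2+\|Pw\|^2,\qquad\|w\|_1\ge\|\epsilon\|_1-\sqrt k\,(\|P\epsilon\|+\|Pw\|).
$$
If $t\ge t_*$, the second relation and the AM–GM inequality give
$$
2\delta t\|w\|_1\ge2\delta t_*\|\epsilon\|_1-2k\delta^2t_*^2-\|P\epsilon\|^2-\|Pw\|^2 .
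$$
Hence $2V(\theta)-2V(\theta^*)\ge\lambda_k(t^2-3t_*^2)-2\|P\epsilon\|^2$, and so
$$
\lambda_k(t^2-3t_*^2)\le2(V(\theta)-\min V)+2\|P\epsilon\|^2 .
$$
This last inequality is trivial for $t<t_*$. By (4),
$$
\mathbb E_{q^T}\|\theta\|^2\le3\|\theta^*\|^2+2\big(d+\|P\epsilon\|^2\big)/\lambda_k .\tag{5}
$$

It remains to take the maximum over deletions. Condition on $X$. Let $P^{(j)}$ be the projection for $T\setminus\{j\}$, extended by a zero row and column, and let $e_j$ be the $j$-th basis vector. Then $P^{(j)}+e_je_j^\top$ projects onto $\operatorname{range}(P)+\mathbb Re_j$.

If $P_{jj}=1$, then $P^{(j)}\preceq P$. Otherwise $P^{(j)}-P=u_ju_j^\top-e_je_j^\top$ with $u_j=(I-P)e_j/\sqrt{1-P_{jj}}$, and the only possible nonzero eigenvalues of this matrix are $\pm\sqrt{P_{jj}}$, each simple. In both cases
$$
\|P^{(j)}\epsilon\|^2\le\|P\epsilon\|^2+\sqrt{P_{jj}}\,g_j^2
$$
for a standard normal $g_j$.

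The $L^\alpha$ norm of $\|P\epsilon\|^2$ is at most $c_\alpha d$. That of $\max_j\sqrt{P_{jj}}\,g_j^2$ is at most $c_\alpha(\sum_jP_{jj}^{\alpha/2})^{1/\alpha}\le c_\alpha d$. Applying (5) to $T$ and to each $T\setminus\{j\}$ completes the proof. ∎

## C Proofs of Theorems 4.2 and 4.3

We prove both theorems at once. Assume $(M_p)$ with $2<p\le8$, and choose parameters as follows.

| | $r$ | $s$ | $\tau$ | $\Lambda$ |
|---|---|---|---|---|
| $4\le p\le8$ | $p/2$ | $2(p-2)/(p+4)$ | $\infty$ | $1$ |
| $2<p<4$ | $2$ | $p/(p+4)$ | $n^{1/(p+4)}$ | $\tau^{2-p/2}$ |

For Theorem 4.2 these are $r=4$, $s=1$, $\tau=\infty$ and $\Lambda=1$. With $r'=r/(r-1)$, both rows satisfy
$$
\frac1{r'}=\frac s2+\frac{2s}p,\qquad\frac13<s\le1,\qquad6s\le p .
$$
Let $N_T=1+\sigma_y+aB_T$. This is a symmetric function of the observations in $T$, and it bounds $N(q^T)$ and every $N(q^{T\setminus\{i\}})$. Let $K$ be any number with $\|N_T\|_{L^{6/s}}\le K$ for $|T|\in\{n-1,n\}$. We abbreviate $R=R_{\hat\delta}$ and $\widehat R=\widehat R_{\hat\delta}$.

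### C.1 Effect of a deletion on the test loss

Here all norms are taken over a fresh $z\sim\mathcal P$. Put $h_\rho(z)=(\mathbb E_\rho f_{\hat\delta}(\theta,z)^2)^{1/2}$, so that $R(\rho)=\frac12\|h_\rho\|_{L^2}^2$. For $f\in\{f_\delta,f_{\hat\delta}\}$, assumption $(M_p)$ gives
$$
\|f(\theta,\cdot)\|_{L^p}\le\sigma_y+a\|\theta\|,\qquad\|f(\theta,\cdot)-f(\theta',\cdot)\|_{L^p}\le a\|\theta-\theta'\|.
$$
By Minkowski's inequality, applied in the last case to an optimal coupling,
$$
\|h_\rho\|_{L^p}\le N(\rho),\qquad\big\|(1+\mathbb E_\rho f_\delta^2)^{1/2}\big\|_{L^p}\le N(\rho),\qquad\|h_\rho-h_{\rho'}\|_{L^p}\le aW_2(\rho,\rho').
$$

Let $G_\rho=\frac12\min(h_\rho,\tau)^2$ and $N=\max(N(\rho),N(\rho'))\ge1$. Hölder's inequality gives
$$
\|G_\rho\|_{L^2}\le\tfrac12\Lambda N(\rho)^2,\qquad
\|G_\rho-G_{\rho'}\|_{L^r}\le\Lambda N\|h_\rho-h_{\rho'}\|_{L^p},\qquad
|R(\rho)-R(\rho')|\le N\|h_\rho-h_{\rho'}\|_{L^p}.
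$$
For $p<4$, the first two use $\min(h,\tau)^2\le\Lambda h^{p/2}$ and $\min(h,\tau)\le\Lambda h^{p/2-1}$.

Now take $\rho=q^T$ and $\rho'=q^{T\setminus\{i\}}$. By Corollary 3.3,
$$
\|h_\rho-h_{\rho'}\|_{L^p}\le10\min\big(N_T,\;a\sigma_pL_{T,i}^2\sqrt{v_{T,i}}\big).
$$
Since $\min(u,u')\le u^{1-s}u'^{\,s}$, we obtain
$$
|R(\rho)-R(\rho')|\le\Gamma_{T,i},\qquad\|G_\rho-G_{\rho'}\|_{L^r}\le\Lambda\Gamma_{T,i},\qquad
\Gamma_{T,i}:=10(a\sigma_p)^sN_T^{2-s}L_{T,i}^{2s}v_{T,i}^{s/2}.\tag{6}
$$

### C.2 Decomposition of the error

Let $\bar G_\rho=G_\rho-\mathbb E_zG_\rho(z)$. Write $\widehat R-R(q_\delta)=E_1+E_2+E_3$, where
$$
E_1=\frac1n\sum_i\big(R(q^{-i})-R(q_\delta)\big),\qquad E_2=\frac1n\sum_i\bar G_{q^{-i}}(z_i).
$$
The remainder $E_3$ is the average of the variables $\frac12(h_{q^{-i}}(z_i)^2-\tau^2)_+$, each centered over $z_i$. It vanishes for $p\ge4$. For $p<4$, the bound $(h^2-\tau^2)_+\le\tau^{2-p}h^p$ gives $\mathbb E|E_3|\le\tau^{2-p}K^4$.

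### C.3 The term $E_1$

Take $T=[n]$. Lemma 3.1 and concavity give $\frac1n\sum_iv_{T,i}^s\le(d/n)^s$. By (6) and Cauchy–Schwarz,
$$
E_1^2\le100\,(\kappa/n)^s\,N_T^{4-2s}\,\frac1n\sum_iL_{T,i}^{4s}.
$$
Since $6s\le p$ and $z_i$ is independent of $q^{-i}$, we have $\mathbb EL_{T,i}^{6s}\le\mathbb EN(q^{-i})^{6s}\le K^{6s}$. Hölder's inequality with exponents $3$ and $3/2$, together with $12-6s\le6/s$, gives $\mathbb E[N_T^{4-2s}L_{T,i}^{4s}]\le K^{4+2s}$. Therefore
$$
\|E_1\|_{L^2}\le10K^{2+s}(\kappa/n)^{s/2}.
$$

### C.4 The term $E_2$

We first prove an inequality for kernels. Let $r\ge2$, let $\Delta(z,z')$ be measurable, and put $\gamma(z)=\|\Delta(z,\cdot)\|_{L^r}$. Then
$$
\mathbb E\,|\Delta(z_1,z_2)\Delta(z_2,z_1)|\le\|\gamma\|_{L^{r'}}^2 .\tag{7}
$$
To see this, write $\Delta(z,z')=\gamma(z)\xi(z,z')$ with $\|\xi(z,\cdot)\|_{L^r}\le1$, and put $\gamma_i=\gamma(z_i)$. The integrand is the product of $\gamma_1^{r'/2}\gamma_2^{1-r'/2}|\xi(z_1,z_2)|$ and the same expression with the indices exchanged. By Cauchy–Schwarz, its mean is at most
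$$
\mathbb E\big[\gamma_1^{r'}\gamma_2^{2-r'}\xi(z_1,z_2)^2\big].
$$
For $r=2$ this gives (7). For $r>2$, apply Hölder's inequality in $z_2$ with exponents $r/(r-2)$ and $r/2$. As $(2-r')r/(r-2)=r'$, the result is at most $\mathbb E[\gamma_1^{r'}]\,\|\gamma\|_{L^{r'}}^{2-r'}$, which proves (7).

Now let $g_i=\bar G_{q^{-i}}(z_i)$, so that $\mathbb Eg_i^2\le\Lambda^2K^4/4$. Condition on $\mathcal F=\sigma(z_3,\dots,z_n)$. Let $\mu=q^{\{3,\dots,n\}}$, let $\mu^z\propto e^{-\ell_\delta(\cdot,z)}\mu$, and put
$$
\Delta(z,z')=\bar G_{\mu^z}(z')-\bar G_\mu(z').
$$
Then $g_1=\bar G_\mu(z_1)+\Delta(z_2,z_1)$ and $g_2=\bar G_\mu(z_2)+\Delta(z_1,z_2)$. The function $\bar G_\mu$ is centered, and $\Delta$ is centered in its second argument. Hence
$$
\mathbb E[g_1g_2\mid\mathcal F]=\mathbb E[\Delta(z_2,z_1)\Delta(z_1,z_2)\mid\mathcal F]\le\|\gamma\|_{L^{r'}}^2 .
$$

Take $T=\{2,\dots,n\}$. Centering at most doubles a norm, so (6) gives $\gamma(z_2)\le2\Lambda\Gamma_{T,2}$. Apply Hölder's inequality in $z_2$ with $1/r'=2s/p+s/2$, and then use $N(\mu)\le N_T$:
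$$
\|\gamma\|_{L^{r'}}\le20\Lambda(a\sigma_p)^sN(\mu)^{2s}\,\mathbb E\big[N_T^{4/s-2}v_{T,2}\mid\mathcal F\big]^{s/2}
\le20\Lambda\Big(a^2\sigma_p^2\,\mathbb E\big[N_T^{4/s+2}v_{T,2}\mid\mathcal F\big]\Big)^{s/2}.
$$
By the symmetry of $N_T$, Lemma 3.1 and $4/s+2\le6/s$,
$$
\mathbb E\big[N_T^{4/s+2}v_{T,2}\big]=\frac1{n-1}\,\mathbb E\Big[N_T^{4/s+2}\sum_{i\in T}v_{T,i}\Big]\le\frac{K^{4/s+2}\,d}{n-1}.
$$
Jensen's inequality now gives $\mathbb Eg_1g_2\le400\Lambda^2K^{4+2s}(\kappa/(n-1))^s$. We have $\mathbb EE_2^2=\frac1n\mathbb Eg_1^2+\frac{n-1}n\mathbb Eg_1g_2$ and $(n-1)^{1-s}/n\le n^{-s}$. Adding the bound for $E_1$,
$$
\|E_1+E_2\|_{L^2}\le\Lambda\Big(\frac{K^2}{2\sqrt n}+30K^{2+s}\big(\kappa/n\big)^{s/2}\Big).\tag{8}
$$

### C.5 Completion of the proofs

For Theorem 4.2 we have $s=\Lambda=1$ and $E_3=0$. Lemma 4.1(a) and Minkowski's inequality give $\|B_T^2\|_{L^3}\le B^2$ for the first choice of $B$. Lemma 4.1(b) gives the same for the second choice, because $2+4c_3=2+4\cdot15^{1/3}<12$. So $K=1+\sigma_y+aB$ is admissible, and (8) is the stated bound. The probability bound follows from Markov's inequality applied to the squared error. ∎

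For Theorem 4.3 we have $6/s\le18$. Lemma 4.1(b) with $\alpha=9$ allows $K^2\le CS$, and $\kappa\le S$. In both rows of the table, $\Lambda n^{-s/2}=n^{-(p-2)/(p+4)}$. For $p<4$ this also equals $\tau^{2-p}$. Adding (8) and the bound for $E_3$ proves the theorem. ∎

## D Proof of Theorem 4.4

Call the three terms of $U$, in order, $U_1$, $U_2$ and $U_3$. Given the first $n-m$ observations, $U_1$ is an average of $m$ independent nonnegative variables. They have mean $R(\rho)$ and second moment at most $N(\rho)^4/4$. The lower-tail inequality for nonnegative variables [Maurer, 2003] gives
$$
\Pr\big(U_1\le R(\rho)-t\big)\le\exp\big(-2mt^2/N(\rho)^4\big).
$$
So $R(\rho)\le U_1+U_2$ with probability at least $1-\beta$.

By (F4) and the triangle inequality, $W_2(q_\delta,\rho)\le\sqrt2\,\sigma_pD$. The bounds on $h$ in Section C.1 give
$$
|R(q_\delta)-R(\rho)|\le\tfrac12\big(N(q_\delta)+N(\rho)\big)\,aW_2(q_\delta,\rho)\le U_3 .
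$$
This proves the first claim. It also shows that $|U-R(q_\delta)|\le|U_1-R(\rho)|+U_2+2U_3$.

Under $(L)$, Lemma 4.1(b) gives $\|N_T\|_{L^8}^2\le CS$ for every nonempty $T$. Hence
$$
\mathbb E|U_1-R(\rho)|+\mathbb EU_2\le CS\sqrt{\log(e/\beta)/m}.
$$
For $k>n-m$, assumption $(M_8)$ gives $\|L_{[k],k}\|_{L^8}^2\le CS$. Exchangeability and Lemma 3.1 give $\mathbb Ev_{[k],k}\le d/k\le2d/n$. By Lemma 3.2 and Hölder's inequality with exponents $4,4,2$,
$$
\mathbb EU_3\le Cm\,a\sigma_p\,S^{1/2}\cdot S\cdot\sqrt{d/n}\le CS^2m/\sqrt n.\qquad∎
$$

## E Proof of Theorem 4.5

We use Le Cam's two-point method. Fix any $\theta^*$ of the stated norm. Let $x=\zeta g/\|\theta^*\|$, where $g\sim\mathcal N(0,I_d)$ and $\zeta\in\{0,M\}$ are independent, and generate $y$ by $(L)$. Under $\mathcal P_j$, let $\Pr(\zeta=M)=\eta_0+j\eta$, with the following values.

- For $p\ge4$: $\eta_0=1/2$, $\eta=1/(10\sqrt n)$ and $M=1$.
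- For $p<4$: $\eta_0=0$, $\eta=1/(10n)$ and $M=\eta^{-1/p}$.

In both cases $\|\zeta\|_{L^p}\le1$, so $(M_p)$ holds with $\sigma_x=2/\|\theta^*\|$.

The total variation distance between $\mathcal P_0^n$ and $\mathcal P_1^n$ is at most $0.15$. In the first case this follows from $\mathrm{KL}(\mathcal P_1\|\mathcal P_0)\le4\eta^2$ and Pinsker's inequality. In the second case the distance is at most $n\eta$.

Given $\zeta$, the residual $y-x^\top\theta$ is a centered Gaussian with variance $1+\zeta^2\|\theta-\theta^*\|^2/\|\theta^*\|^2$. Its first absolute moment is nondecreasing in $\zeta$. Writing $R^{(j)}$ for the risk under $\mathcal P_j$, we obtain for every dataset
$$
R^{(1)}(q_\delta)-R^{(0)}(q_\delta)\ge\frac{\eta M^2}2\cdot\frac{\mathbb E_{q_\delta}\|\theta-\theta^*\|^2}{\|\theta^*\|^2}.
$$

Under $\mathcal P_0$ we have $\mathbb Ey^2\le3/2$, so $\|Y\|^2\le15n$ with probability at least $0.9$. On this event, Lemma 4.1(a) gives
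$$
\mathbb E_{q_\delta}\|\theta\|^2\le15\delta^{-2}+2d\sigma_p^2\le\|\theta^*\|^2/4 .
$$
The triangle inequality then gives $\mathbb E_{q_\delta}\|\theta-\theta^*\|^2\ge\|\theta^*\|^2/4$. On the same event, therefore,
$$
R^{(1)}(q_\delta)-R^{(0)}(q_\delta)\ge\eta M^2/8\ge\tfrac1{80}\,n^{-\min(1/2,\,1-2/p)} .
$$

The set of datasets on which $U\ge R^{(1)}(q_\delta)$ has probability at least $0.9$ under $\mathcal P_1^n$, and hence at least $0.75$ under $\mathcal P_0^n$. The two events hold together under $\mathcal P_0^n$ with probability at least $0.65$. ∎
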